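# Hypergraph Ground States of Periodic String-Net Models Have Prime-Power Quantum Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph states with parity constraints underlie many exact representations of topologically ordered states by restricted Boltzmann machines (RBMs). We ask which topological orders such wave functions can carry at all. We consider two-dimensional models on qudits of prime dimension $p$, obtained from a string-net by a periodic finite-depth circuit with arbitrary gates, and we require exact representation at arbitrarily large sizes. For these models we show: (1) if the ground state is a hypergraph state, with any hyperedges, root-of-unity phases and parity constraints, then the total quantum dimension is a power of $p$; (2) for odd $p$, the orders that occur are exactly the twisted quantum doubles of $p$-groups, and for qubits the same holds among orders with integer quantum dimensions; (3) each of these doubles is attained with hyperedges of bounded size, hence by an RBM of polynomial size; (4) no Boltzmann machine with cyclotomic amplitudes, of any size, has doubled Fibonacci order. The main tool is a theorem that forces the prime factors of the total quantum dimension into the denominators of local density matrices. Qubit orders such as doubled Ising remain undecided.

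*Introduction.—* Neural networks are now a standard ansatz for many-body wave functions [1], and exact constructions show what they can express [2,3]. Lu, Gao and Duan [4] gave efficient RBMs for hypergraph states [5] and XS-stabilizer states [6]. In this way they obtained the double semion and the twisted quantum doubles of $\mathbb Z_2^n$, some of which have non-abelian anyons. They left open whether other string-nets [7], such as the doubled Fibonacci model, can be captured.

Their method starts from a model and fits its wave function into one normal form: a phase, multiplied by parity constraints. It is natural to ask the reverse question. Which topological orders does this normal form contain? Inspecting the usual wave function does not settle this, because a local change of basis can alter its form completely. For example, single-qubit gates turn the toric code into a graph state [8].

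The Pauli case is well understood. Translation-invariant topological Pauli codes on prime qudits in two dimensions are stacks of toric codes [9]. Wei and Liu [10], and Zhang, Kim, Bao and Vijay [11], restrict the orders of Pauli stabilizer states and relate them to the qudit dimension. Beyond the Pauli case, Fechisin *et al.* [12] study which level of the Clifford hierarchy is needed to stabilize the twisted doubles of $\mathbb Z_p^n$. A general hypergraph state, however, is an arbitrary pattern of signs. It need not have local stabilizers or a flat entanglement spectrum. We know of no earlier restriction on its anyons.

In this paper we answer the question for periodic models, completely for odd prime qudits and up to one family for qubits. We use only the ring in which the amplitudes lie. One ingredient, a Galois argument, adapts an idea of Freedman *et al.* [13]. The other, a $q$-adic constraint on local density matrices, appears to be new. Both apply beyond hypergraph states, for instance to the outputs of Clifford+$T$ circuits of any size.

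*Generalized hypergraph states.—* Fix a prime $p$. A *generalized hypergraph state* on $n$ qudits of dimension $p$ is

$$
|\Psi\rangle=|V|^{-1/2}\sum_{\mathbf v\in V}\zeta^{f(\mathbf v)}|\mathbf v\rangle, \tag{1}
$$

where $V\subseteq\mathbb F_p^n$ is an affine subspace, $\zeta$ is any root of unity, and $f$ is any integer-valued function. It has *rank* at most $k$ if $f$ is a sum of integer-valued functions of at most $k$ qudits each. Ordinary hypergraph states have $p=2$, $\zeta=-1$ and $V=\mathbb F_2^n$. Pauli and XS-stabilizer states also have the form (1) [4,6].

An RBM on binary visible neurons has wave function

$$
\Psi(\mathbf v)\propto e^{\sum_i a_iv_i}\prod_j\Big(1+e^{b_j+\sum_iW_{ij}v_i}\Big), \tag{2}
$$

with one factor for each hidden neuron. For qudits we use the unary representation of Ref. [4], with $p$ visible neurons per qudit.

Let $R_p$ be the ring generated by $1/p$ and all roots of unity. Since $|V|$ is a power of $p$, every reduced density matrix of the state (1) has entries in $R_p$.

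*Periodic models.—* Take the Levin–Wen model of a unitary fusion category $\mathcal C$ on the plane [7,14]. Embed the Hilbert space of each site into a larger one in a periodic way; this allows ancillas and re-encodings. Then conjugate by any periodic finite-depth circuit of local unitary gates. We call the result a *periodic model*. No arithmetic condition is placed on the embedding or the gates.

We write $\rho_A$ for the reduced density matrix of its ground state on a finite region $A$. The anyons are the simple objects $a$ of the Drinfeld center of $\mathcal C$, with quantum dimensions $d_a$. The total quantum dimension is $\mathcal D=(\sum_a d_a^2)^{1/2}=\dim\mathcal C$. The twisted quantum double $D^\alpha(G)$ of a finite group $G$ with 3-cocycle $\alpha$ has $\mathcal D=|G|$.

A class of states *carries* an anyon theory if there is a periodic model with these anyons in which every $\rho_A$ is a reduced density matrix of some state in the class. This is a weak requirement. It holds whenever the model has at least one ground state in the class on arbitrarily large tori or discs.

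**Theorem 1.** *Consider generalized hypergraph states on qudits of prime dimension $p$, and the anyon theories they carry in periodic models.*

*(a) Every such theory has $\mathcal D=p^m$ for some integer $m\ge0$, and every $d_a^2$ is an integer.*

*(b) If $p$ is odd, these theories are exactly the $D^\alpha(G)$ with $G$ a finite $p$-group.*

*(c) If $p=2$, those with all $d_a$ integers are exactly the $D^\alpha(G)$ with $G$ a finite $2$-group.*

We derive this from the next three theorems.

*Denominators and the total quantum dimension.—* For a prime $q$, call a number *$q$-integral* if it is an algebraic integer divided by an integer prime to $q$.

**Theorem 2.** *If all entries of all $\rho_A$ in a periodic model are $q$-integral, then $\mathcal D^{-2}$ is $q$-integral.*

Take the $\mathbb Z_3$ toric code as an example. In the usual basis its density matrices have powers of $3$ in their denominators. The theorem says that no encoding and no periodic finite-depth circuit can make them all $3$-integral.

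The idea is to restrict the ground state to an infinite strip and write it as a matrix product with the smallest possible bond dimension. We then close this product into a ring. Minimality has two consequences. First, the ring operator inherits $q$-integrality from the strip. Second, every nontrivial anyon loop around the ring has zero expectation, so the vacuum sector has weight exactly $\mathcal D^{-2}$. This weight is a sum of eigenvalues of a $q$-integral matrix. Appendix B gives the proof.

*Cyclotomic amplitudes and quantum dimensions.—* A number is *cyclotomic* if it is a rational linear combination of roots of unity.

**Theorem 3.** *If all entries of all $\rho_A$ in a periodic model are cyclotomic, then every $d_a^2$ is an integer.*

The probability that independent anyons $a$ and $b$ fuse to $c$ is $N_{ab}^cd_c/(d_ad_b)$, where $N_{ab}^c$ is the fusion multiplicity. In Appendix C we show that all Galois conjugates of this number must be nonnegative. The conflict between Galois conjugation and unitarity was used in Ref. [13] to exclude Hermitian Yang–Lee models. It is also known at the level of braiding and fusion matrices [15]. The version needed here assumes only that the state is cyclotomic, while the gates and string operators are arbitrary.

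*Hypergraph representation of twisted quantum doubles.—* The converse needs no parity constraints.

**Theorem 4.** *Let $|G|=p^m$ and let $\alpha$ be any 3-cocycle. Then $D^\alpha(G)$ is carried by states (1) with $V=\mathbb F_p^n$, $\zeta=e^{2\pi i/|G|}$ and rank at most $k=m^2|G|^3$. These states have exact RBMs with $O(n^k)$ hidden neurons. If $p=2$ and $\alpha$ takes values $\pm1$, they are ordinary hypergraph states.*

We keep the group basis on a spanning tree and Fourier transform all other edges. The phase then depends on long products in $G$, and in a $p$-group such products are polynomials of bounded degree. Details are in Appendix D.

*Proof of the classification.—* Suppose that generalized hypergraph states carry a theory, so all $\rho_A$ have entries in $R_p$. By Theorem 3, each $d_a^2$ is an integer, and hence so is $\mathcal D^2$. By Theorem 2, no prime $q\ne p$ divides $\mathcal D^2$.

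The Galois conjugates of $\mathcal D=\dim\mathcal C$ are global dimensions of fusion categories, so they are positive [16, Theorem 2.3]. Thus $-\mathcal D$ is not a conjugate of $\mathcal D$, and $\mathcal D$ is an integer. This proves (a).

Drinfeld, Gelaki, Nikshych and Ostrik proved the following [17, Theorem 1.3 and Remark 1.4]. A modular category with Frobenius–Perron dimension $p^{2m}$, integer dimensions of simple objects, and multiplicative central charge $1$ is braided equivalent to a twisted double of a $p$-group. For odd $p$, the second condition follows from the first. Every Drinfeld center satisfies the third. Together with Theorem 4, this proves (b) and (c). ∎

*Fibonacci order.—* The doubled Fibonacci theory has an anyon with $d_a^2=(3+\sqrt5)/2$. By Theorem 3, it is not carried by states whose amplitudes are proportional to cyclotomic numbers. This covers all the families represented in Ref. [4], including those with unary constraints. It also covers every restricted or deep Boltzmann machine whose exponentiated parameters are cyclotomic, with any number of hidden neurons. So these formalisms cannot reach a periodic Fibonacci model in any local basis.

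*Other orders on qubits.—* By Theorem 1, generalized hypergraph states on qubits carry $D^\alpha(G)$ if and only if $G$ is a $2$-group. This excludes the $\mathbb Z_3$ toric code and $D(S_3)$.

Every theory that these states carry has braid group representations with finite image, so none is universal by braiding alone. Indeed, fusion categories of prime-power dimension are nilpotent [16, Theorem 8.28], hence weakly group-theoretical, and finiteness for that class is proved in Ref. [18].

The proof of Theorem 1(a) used only the ring $R_p$. A unitary Clifford+$T$ circuit acting on $|0\cdots0\rangle$ gives amplitudes in $R_2$. Hence every periodic qubit model whose $\mathcal D$ is not a power of two has a finite region whose density matrix no such circuit prepares exactly. This holds for any circuit size and any number of discarded ancillas.

*Discussions.—* For periodic models, the normal form behind the RBM constructions of Ref. [4] contains all twisted doubles of $p$-groups. It contains no order whose total quantum dimension is not a power of $p$.

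One family is undecided: $p=2$, with $\mathcal D$ a power of two and some $d_a$ irrational. Doubled Ising is the simplest example. Its usual Hamiltonian has entries in $\mathbb Z[1/\sqrt2]$. By property (P1) below, each entry of $\rho_A$ lies in $\mathbb Q(\sqrt2)$ and is an eigenvalue of a matrix over that ring, so it lies in the ring. An argument based only on $R_2$ therefore cannot exclude this order.

Our results concern exact representation and circuits of finite depth. They do not restrict approximations, or RBMs with general complex amplitudes. Periodicity is used only in Theorem 2, and we do not know whether it can be dropped there.

## Appendix A: Properties of string-net models

After grouping sites, a periodic model lives on $\mathbb Z^2$ and is invariant under unit translations. It also defines a model on every cylinder of large circumference. It has commuting local projectors $h_j$, and its ground state $\omega$ satisfies $\omega(h_j)=1$. Let $\Pi_X$ be the product of the $h_j$ supported in a region $X$.

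We use the following standard properties, with a constant $r$ that depends on the model. Each $h_j$ fits in an $r\times r$ square, and distances are in the maximum norm.

**(P1) Local indistinguishability** [19]. Let $B$ be a rectangle and $B^+$ its $r$-neighborhood. Then $\Pi_{B^+}O\Pi_{B^+}=\omega(O)\Pi_{B^+}$ for every operator $O$ on $B$. In particular, $\omega(OO')=\omega(O)\omega(O')$ when $O'$ acts outside $B^+$.

**(P2) Loop operators** [7,14,20]. For each oriented simple loop $\gamma$ on the plane or cylinder, there are operators $W_a^\gamma$ that act within distance $r$ of $\gamma$ and commute with all $h_j$. Linear combinations $P_a^\gamma$ of them measure the anyon charge, and

$$
P_1^\gamma=\mathcal D^{-2}\sum_a d_aW_a^\gamma. \tag{3}
$$

If $X$ contains the $r$-neighborhood of $\gamma$, the $P_a^\gamma\Pi_X$ are orthogonal projectors with sum $W_1^\gamma\Pi_X=\Pi_X$. If $X$ contains the $r$-neighborhood of the annulus between parallel loops $\gamma$ and $\gamma'$, then $P_a^\gamma\Pi_X=P_a^{\gamma'}\Pi_X$.

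**(P3) Open strings carry charge** [7,14,20]. Let $\gamma$ be a horizontal circle on a cylinder of large circumference $L$. Cut the cylinder open and regard $W_a^\gamma$ as an operator on columns $1,\dots,L$ of the plane. For $a\ne1$,

$$
\omega(O_-\otimes W_a^\gamma\otimes O_+)=0 \tag{4}
$$

for all finitely supported $O_-$ on columns $x\le0$ and $O_+$ on columns $x>L$.

**(P4) Fusion probabilities** [20,21]. Let $X$ be a rectangle with three large, well separated square holes in a row. Label a loop by the holes it encloses. The operators $P_1^{12}$, $P_a^{2}$ and $P_b^{3}$ commute on the range of $\Pi_X$. The projector $Q=P_1^{12}P_a^2P_b^3\Pi_X$ is nonzero, and

$$
QP_c^{23}Q=\frac{N_{ab}^cd_c}{d_ad_b}\,Q. \tag{5}
$$

We recall why (P3) holds in this form. In the Levin–Wen model, $W_a^\gamma$ is a matrix product operator. Once cut open, it is a sum of open $a$-strings multiplied by operators near the two ends. Choose a loop $\eta$ that encloses $O_-$ and the left end, and crosses the string once in the middle. The string changes the charge inside $\eta$ from trivial to nontrivial, and the other operators commute with $P_1^\eta$. The resulting vector is therefore orthogonal to the ground state.

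These properties pass from the Levin–Wen model to every periodic model. Under an embedding of sites, extend the operators by zero and add the on-site projectors to the $h_j$. Under a finite-depth circuit, conjugate all operators and increase $r$. In (P3), the circuits on the plane and on the cut cylinder agree in the middle columns, so their mismatch changes only the operators at the two ends.

## Appendix B: Detailed derivation of Theorem 2

An algebraic number $z$ is $q$-integral exactly when $|z|_q\le1$ for every extension $|\cdot|_q$ of the $q$-adic absolute value to $\mathbb C$. Fix one extension. It satisfies $|z+z'|_q\le\max(|z|_q,|z'|_q)$. We must show that $|\mathcal D^{-2}|_q\le1$.

**(1) The minimal matrix product.** We use the construction of Fannes, Nachtergaele and Werner [22]. Fix a horizontal strip of height $10r$ and cut it between two columns. Let $O_-$ and $O_+$ range over finitely supported operators on its left and right halves. Define

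$$
\mathcal V=\{O_+\}\big/\{O_+:\ \omega(O_-\otimes O_+)=0\text{ for all }O_-\}.
$$

This space is finite dimensional. To see this, take finitely many operators $O_\pm$ and a rectangle $B$ in the strip that contains them. By (P1),

$$
\omega(O_-\otimes O_+)=\operatorname{Tr}\big[\Pi_{B^+}(O_-\otimes O_+)\big]\big/\operatorname{Tr}\Pi_{B^+}.
$$

Only a bounded number of the factors of $\Pi_{B^+}$ cross the cut. So $\Pi_{B^+}$ is a sum of a bounded number of products across the cut, and the rank of the pairing is bounded independently of $B$.

For an operator $O$ on a block of consecutive columns of the strip, define a linear map on $\mathcal V$ by

$$
\mathcal E(O)[O_+]=[O\otimes O_+],
$$

where $O_+$ is shifted right to make room for the block. Translation invariance makes this well defined. We have $\mathcal E(O\otimes O')=\mathcal E(O)\mathcal E(O')$, and

$$
\mathcal E(O)=0\iff\omega(O_-\otimes O\otimes O_+)=0\ \text{ for all }O_-,O_+. \tag{6}
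$$

Fix a large $L$, and let $X$ be the ring formed by $L$ columns of the strip. Define an operator $\lambda$ on $X$ by

$$
\operatorname{Tr}(\lambda O)=\operatorname{tr}_{\mathcal V}\mathcal E(O). \tag{7}
$$

It is invariant under rotations of the ring, by cyclicity of the trace. We will not need it to be positive.

**(2) The entries of $\lambda$ have $q$-adic absolute value at most one.** This step is a form of Fatou's lemma on rational series [23]. Each entry of $\lambda$ equals $\operatorname{tr}T$, where $T=\mathcal E(e)$ and $e$ is a matrix unit on $L$ columns.

Let $T\xi=\tau\xi$ with $\xi\ne0$. Write $\xi=\sum_ic_i[e_i]$ with matrix units $e_i$. Since $\xi\neq0$, there is a matrix unit $e_-$ such that $\beta=\sum_ic_i\,\omega(e_-\otimes e_i)\ne0$. For every $s\ge1$,

$$
\tau^s\beta=\sum_ic_i\,\omega(e_-\otimes e^{\otimes s}\otimes e_i).
$$

Each expectation on the right is an entry of some $\rho_A$. Hence $|\tau|_q^s|\beta|_q\le\max_i|c_i|_q$ for all $s$, which forces $|\tau|_q\le1$. Summing over the eigenvalues gives $|\operatorname{tr}T|_q\le1$.

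**(3) The vacuum sector has weight $\mathcal D^{-2}$.** By (P1), the identity $I$ on $L$ columns satisfies $\mathcal E(I)[O_+]=\omega(O_+)[I]$. This map has trace one, so $\operatorname{Tr}\lambda=1$.

Let $h_j$ be supported in $X$. After a rotation, we may assume that it does not cross the seam between columns $L$ and $1$. Since $1-h_j$ annihilates the ground state, Eq. (6) gives

$$
\mathcal E\big((1-h_j)O\big)=\mathcal E\big(O(1-h_j)\big)=0
$$

for every $O$. Therefore

$$
\Pi_X\lambda=\lambda\Pi_X=\lambda. \tag{8}
$$

Let $\gamma$ be the horizontal circle at height $2r$. For $a\ne1$, Eqs. (4) and (6) give $\mathcal E(W_a^\gamma)=0$, so $\operatorname{Tr}(\lambda W_a^\gamma)=0$. For $a=1$, Eq. (8) and (P2) give $\operatorname{Tr}(\lambda W_1^\gamma)=1$. By Eq. (3),

$$
\operatorname{Tr}(\lambda P_1^\gamma)=\mathcal D^{-2}. \tag{9}
$$

**(4) This weight is a sum of eigenvalues.** Equation (9) alone is not enough, because we know nothing about the entries of $P_1^\gamma$.

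Split $X$ into its lower half $Y$ and upper half $Y'$, and let $\gamma'$ be the circle at height $8r$. Then $P=P_1^\gamma$ acts on $Y$, and $P'=P_1^{\gamma'}$ acts on $Y'$. By Eq. (8) and (P2), we have $P\lambda=P'\lambda$ and $\lambda P=\lambda P'$. Thus $\mu=\operatorname{Tr}_{Y'}\lambda$ satisfies

$$
P\mu=\operatorname{Tr}_{Y'}(P'\lambda)=\operatorname{Tr}_{Y'}(\lambda P')=\mu P.
$$

Also $\Pi_Y\mu=\mu\Pi_Y=\mu$. So $\mu$ commutes with the projector $P\Pi_Y$. By Eq. (9), the trace of $\mu$ on the range of this projector is $\mathcal D^{-2}$. Hence $\mathcal D^{-2}$ is a sum of eigenvalues of $\mu$.

By step (2), all entries of $\mu$ have $q$-adic absolute value at most one. So do its eigenvalues, as one sees from a largest coordinate of an eigenvector. It follows that $|\mathcal D^{-2}|_q\le1$. ∎

## Appendix C: Derivation details of Theorem 3

Let $K$ be the field of cyclotomic numbers, and let $\sigma$ be any field automorphism of $\mathbb C$. Write $\widehat M$ for the matrix obtained by applying $\sigma$ to each entry of $M$. This operation preserves products and supports. On $K$, the automorphism $\sigma$ commutes with complex conjugation. So if $M$ is Hermitian with entries in $K$, then $\widehat M$ is Hermitian.

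Take $X$ as in (P4), large enough that its $2r$-neighborhood $X^+$ also satisfies (P4). Give each of the four loops $\gamma$ in (P4) a parallel copy $\gamma'$ at distance $5r$, with the $r$-neighborhood of the annulus between them inside $X$.

**(1) A projector defined over $K$.** For each $r\times r$ square $B$ that meets $X$, let $s_B$ project onto the range of $\rho_B$. Let $\Sigma$ be the orthogonal projector onto the common range of the $s_B$. This subspace has a basis with entries in $K$. If these vectors are the columns of $M$, then $\Sigma=M(M^\dagger M)^{-1}M^\dagger$ has entries in $K$. Hence $\widehat\Sigma$ is Hermitian.

Each $h_j$ in $X$ lies in some $B$, and $h_js_B=s_B$. Applying (P1) to $1-s_B$ gives $\Pi_{B^+}\le s_B$. Therefore

$$
\Pi_{X^+}\le\Sigma\le\Pi_X. \tag{10}
$$

**(2) Charge projectors stay Hermitian.** For one of the four loops and any charge $e$, put $P=P_e^\gamma$ and $P'=P_e^{\gamma'}$. They agree on the range of $\Sigma$, by Eq. (10) and (P2). Every square $B$ misses the support of one of them, so $s_BP\Sigma=P\Sigma$ for every $B$.

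The Hermitian projector $P\Pi_X=P'\Pi_X$ thus preserves the range of $\Sigma$, and so commutes with $\Sigma$. We obtain an idempotent

$$
E_e^\gamma=P\Sigma=\Sigma P=P'\Sigma=\Sigma P'.
$$

Now apply $\sigma$. Both $\widehat P$ and $\widehat{P'}$ commute with $\widehat\Sigma$. Since $\widehat\Sigma$ is Hermitian, $\widehat{P'}^{\,\dagger}$ commutes with it too. Moreover, $\widehat P$ and $\widehat{P'}^{\,\dagger}$ have disjoint supports. Hence $\widehat E_e^\gamma=\widehat P\widehat\Sigma$ commutes with its adjoint $\widehat{P'}^{\,\dagger}\widehat\Sigma$. It is a normal idempotent, and therefore an orthogonal projector.

**(3) Conjugate probabilities are nonnegative.** Put $F=E_1^{12}E_a^2E_b^3$. By Eq. (10) and (P4) for $X^+$, we have $F\Pi_{X^+}\ne0$. So $\widehat F$ is a nonzero product of commuting orthogonal projectors. Multiplying Eq. (5) by $\Sigma$ and applying $\sigma$ gives

$$
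\widehat F\,\widehat E_c^{23}\,\widehat F=\frac{N_{ab}^c\,\sigma(d_c)}{\sigma(d_a)\sigma(d_b)}\,\widehat F. \tag{11}
$$

The left side is positive semidefinite, so the coefficient is nonnegative.

These coefficients sum to one over $c$, because $d_ad_b=\sum_cN_{ab}^cd_c$. Each equals its own complex modulus, so

$$
|\sigma(d_a)|\,|\sigma(d_b)|=\sum_cN_{ab}^c\,|\sigma(d_c)|.
$$

By the Perron–Frobenius theorem, the quantum dimensions are the only positive solution of these equations. Thus $|\sigma(d_a)|=d_a$. Taking $b=\bar a$ and $c=1$ in Eq. (11) shows that $\sigma(d_a)^2>0$. Hence $\sigma(d_a^2)=d_a^2$ for every $\sigma$, and the algebraic integer $d_a^2$ is rational. It is therefore an integer. ∎

## Appendix D: Derivation details of Theorem 4

**(1) The wave function.** We may assume $G$ is nontrivial. Since $|G|$ annihilates $H^3(G,U(1))$, we may choose $\alpha$ to take values in the powers of $\zeta=e^{2\pi i/|G|}$.

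The string-net of $\mathrm{Vec}_G^\alpha$ is the twisted quantum double model on the dual triangular lattice [14,24]. Take vertices $\mathbb Z^2$, with edges directed along $(1,0)$, $(0,1)$ and $(1,1)$. Each edge has a label in $G$. On a square patch, the flat configurations are $g_{vw}=x_v^{-1}x_w$, where $x_v\in G$ and $x_o=1$ at the lower left corner $o$. The standard ground state is supported on these configurations, with amplitude

$$
\Phi(g)\propto\prod_{[v_0v_1v_2]}\alpha\big(x_{v_0},\,x_{v_0}^{-1}x_{v_1},\,x_{v_1}^{-1}x_{v_2}\big)^{\pm1}. \tag{12}
$$

The product runs over triangles, and the sign is the orientation. By the cocycle identity, changing $x_v$ at an interior vertex multiplies Eq. (12) by the phase in the vertex operator of Ref. [24]. So $\Phi$ satisfies all interior terms. By (P1), it has the reduced density matrices of the plane ground state away from the boundary.

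**(2) Removing the constraints.** Choose any bijection $g\mapsto[g]$ from $G$ to $\mathbb F_p^m$, so that each edge holds $m$ qudits. Define a periodic model by applying the Fourier transform to every qudit on a non-horizontal edge.

On the patch, let $\mathcal T$ be the spanning tree formed by the left boundary and all horizontal edges. Fourier transform the edges outside $\mathcal T$; this agrees with the periodic circuit away from the boundary. The tree labels $t$ are unconstrained and determine every $x_v$. The amplitude becomes

$$
\Psi(t,u)\propto\Phi\big(g(t)\big)\prod_{e=(vw)\notin\mathcal T}\exp\Big(\frac{2\pi i}{p}\,u_e\cdot[x_v^{-1}x_w]\Big), \tag{13}
$$

where $u_e\in\mathbb F_p^m$. This has the form (1) with full support.

**(3) Bounding the rank.** We use the polynomial behavior of products in $p$-groups, familiar from circuit complexity [25]. Each factor in Eqs. (12) and (13) is $\zeta^{\varphi(x_{v_0},x_{v_1},x_{v_2})}$ for some three vertices and some function $\varphi:G^3\to\mathbb Z_{p^m}$. The function may also depend on one label $u_e$.

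Order the tree edges by their distance from $o$. Then

$$
(x_{v_0},x_{v_1},x_{v_2})=\prod_{e\in\mathcal T}y_e,
$$

where the $i$-th component of $y_e\in G^3$ is $t_e$ if $e$ lies on the path from $o$ to $v_i$, and is $1$ otherwise.

Let $J$ be the ideal of the group ring $\mathbb Z_{p^m}[G^3]$ generated by the elements $y-1$. Since $G^3$ is a $p$-group, this ideal is nilpotent modulo $p$, with index at most $|G|^3$. Hence $J^{m|G|^3}=0$. In the expansion of $\prod_e\big(1+(y_e-1)\big)$, every surviving term therefore involves fewer than $m|G|^3$ edges.

Extend $\varphi$ linearly to the group ring and apply it to this expansion. The exponent becomes a sum of functions of at most $m|G|^3$ edges each, counting $u_e$. So the rank is at most $k=m^2|G|^3$.

If $p=2$ and $\alpha=\pm1$, the same argument works over $\mathbb F_2$. It gives $\Psi\propto(-1)^f$ with $f$ a polynomial of degree at most $k$, which is an ordinary hypergraph state.

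**(4) The RBM.** We follow the interpolation method of Ref. [4]. In the unary representation, $\Psi$ is a product of $n$ unary constraints and $O(n^k)$ factors $z^{v_1\cdots v_l}$, with $l\le k$ and $z$ a power of $\zeta$. Each of these is a function of a sum $s$ of boundedly many visible neurons, and is not identically zero.

Interpolate each such function by a polynomial in $2^s$, and factor it as

$$
c\,2^{js}\prod_i\big(1+c_i2^s\big).
$$

The power $2^{js}$ is a visible bias, and each remaining factor is one hidden neuron in Eq. (2). The total number of hidden neurons is $O(n^k)$. ∎
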